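# The optimal exponential cost of estimating star-shaped volumes in $n$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$-sphere Monte Carlo (NSMC) method estimates the volume of a star-shaped body from its extents in independent random directions. We determine how far it can be improved for bodies that are star-shaped with respect to the unit ball and lie in the concentric ball of a fixed radius $\lambda>1$. Fix a relative error below $1/3$. NSMC needs $\lambda^{n+o(n)}$ queries in the worst case, and so does the best algorithm that chooses its queries in advance. Over all randomized algorithms, the optimal worst-case number of queries is $\beta^n$ up to factors polynomial in $n$, where
$$\beta=1+\frac{\lambda-1}{3+2\sqrt{\lambda+1}}.$$
The lower bound allows extents to be measured from any origin, and the upper bound uses only membership queries. Every base larger than $\beta$ is attained by importance sampling of extents in a number of rounds independent of $n$.

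## 1. Introduction

The volume of a convex body can be estimated in randomized polynomial time [7], but much less is known without convexity. For star-shaped bodies, Chandrasekaran, Dadush and Vempala [5] gave a Markov chain algorithm whose cost is polynomial in the dimension and in the ratio of the volume of the body to that of its kernel. Vempala and Wibisono [16] recently improved the sampling guarantee from a warm start. Arun and Venkatapathi [1], following Fok and Crevier [8], instead average the $n$th power of the extent over independent random directions. They prove that this NSMC method needs $O(n)$ samples when the density of the extents is fixed, bounded, and bounded away from zero. For bodies whose large extents are rare, they suggest importance sampling.

We ask how much importance sampling, or any other method, can gain. We consider bodies that lie in the ball of radius $\lambda$ and are entirely visible from every point of the unit ball. These include all convex bodies between the two balls. On this class NSMC costs $O(\lambda^n)$ at fixed accuracy. The kernel may hold an exponentially small part of the volume, and the bounds of [5, 16] give nothing better.

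We show that the optimal cost is $\beta^n$ up to polynomial factors, with $\beta$ as in the abstract (Theorems 4 and 8). For $\lambda=2$ this replaces $2^n$ by $(4/3)^{n/2}$. Queries chosen in advance cannot improve the base $\lambda$, even for convex bodies (Theorem 5). However, $O_\lambda(\delta^{-1}\log\delta^{-1})$ rounds of parallel extent queries reduce it to $\beta+\delta$ for small $\delta>0$ (Theorem 11). These are worst-case statements about queries at a fixed relative error below $1/3$. Our polynomial factors are large, and we do not determine the best base for a given number $k\ge2$ of rounds.

The closest result we know is [6]. It shows that the dimension-free cost of exact sampling from a Gaussian tilted by an $\ell$-Lipschitz function is $\exp((1/8+o(1))\ell^2)$. In our problem the exponent is proportional to $n$, so the curvature of the sphere enters, and the permitted slope varies with the extent. The constant $1/8$ reappears as a limit in Section 6.2.

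Our lower bounds hide mass in a random cap, which is a standard device; see [10, 17] for related constructions. The main work is to show that no body is harder than one suitably chosen spike. The algorithms are forms of splitting [2, 12], with a floor on the sampling density as in defensive importance sampling [11]. Their analysis assumes nothing about mixing. It adapts the truncation argument behind Nash inequalities, as used in [9], and the heat flow argument of Otto and Villani [15].

## 2. Frequently used terms and symbols

Throughout, $n\ge3$.

**$\sigma$** is the uniform probability measure on $S^{n-1}$. Unmarked integrals are with respect to $\sigma$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\sigma)$. The angle between two directions is $d(x,y)$.

**$B$** is the unit ball, and $v_n$ is its volume.

**extent function.** A body $K=\{tx:x\in S^{n-1},\ 0\le t\le S(x)\}$ has extent function $S$. Its volume is $V=v_nZ$, where $Z=\int S^n$.

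**$\mathcal S_n(\lambda)$** is the class of compact sets $K$ with $B\subseteq K\subseteq\lambda B$ that contain every segment from a point of $B$ to a point of $K$.

**profile.** A profile is an increasing bijection $\rho:[0,D]\to[1,\lambda]$ such that $\log\rho$ is convex and $L$-Lipschitz. The class $\mathcal K_n(\rho)$ consists of the bodies with $S=\rho\circ g$ for some 1-Lipschitz $g:S^{n-1}\to[0,D]$.

**queries.** A membership query asks whether a point lies in $K$. An extent query returns $S(x)$. A section query returns $K\cap E$ for a chosen two-dimensional linear subspace $E$. Every line lies in such a subspace, so one section query can answer a membership query or give an extent from any origin.

**round.** A round is a batch of queries that depend only on earlier batches and on the algorithm's randomness.

**$C(\theta)$** is the measure of a cap of angular radius $\theta$, with $C(\theta)=1$ for $\theta\ge\pi$. We put $\Lambda=C'/C$.

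**$\Psi_s(m)$** is $C(C^{-1}(m)+s)$ for $0<m<1$, and $1$ for $m\ge1$. It is the measure of the $s$-neighbourhood of a cap of measure $m$.

## 3. Estimation of volume

### 3.1 Problem statement

An algorithm has *accuracy* $\varepsilon\in(0,1)$ on a class if, for each body in the class, its output satisfies $|\hat V-V|\le\varepsilon V$ with probability at least $2/3$. Its *cost* is the largest number of queries it can make. We seek the least cost on $\mathcal S_n(\lambda)$, and more generally on $\mathcal K_n(\rho)$.

### 3.2 Solution

For a profile $\rho$, define
$$\psi=\min_{0\le a\le b\le D}\left\{\arcsin\frac{\rho(a)}{\rho(b)}+b-a\right\}\in\left(0,\frac\pi2\right],\qquad \beta=\frac1{\sin\psi}.\tag{1}$$
To interpret this, start with a ball of radius $\rho(a)$. Raising its extent to $\rho(b)$ on a cap of radius about $\arcsin(\rho(a)/\rho(b))$ doubles the volume. The extent needs a further angle $b-a$ to return to $\rho(a)$. Thus $\psi$ is asymptotically the angular radius of the narrowest spike that matters.

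We give two algorithms. Both take a guess $M\ge1$, intended to satisfy $M\ge Z$. Appendix A removes the need for this guess.

For the first algorithm, set
$$J=\lceil2nD\max(L,\lambda^2)\rceil,\qquad h=D/J,\qquad r=h/J,\qquad T=(30nJ^2)^2,$$
$$w_j=\rho(jh)^n,\qquad A_j=\{x:\rho(jh)x\in K\}=\{g\ge jh\}.$$
Let $\kappa_j$ be the least of $1,2,4,\dots$ that is at least $w_j/M$. Then $\kappa_0=1$. Since $w_{j+1}\le2w_j$, the ratio $\kappa_{j+1}/\kappa_j$ is 1 or 2.

A step of the walk $P_j$ on $A_j$ does nothing with probability $1/2$. Otherwise it proposes a uniform direction within angle $r$, and moves there if that direction lies in $A_j$.

> **Algorithm 1 (membership queries).**
>
> 1. Set $Y=1$. Let $X_0$ hold one uniform direction, and let $X_1,\dots,X_J$ be empty multisets.
> 2. For $j=0,\dots,J-1$, and independently for each $x\in X_j$:
>    - Draw $U$ uniformly from $[w_j,w_{j+1}]$. If $U^{1/n}x\in K$, add $(w_{j+1}-w_j)/\kappa_j$ to $Y$.
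>    - Take $T$ steps of $P_j$ from $x$. If the end point lies in $A_{j+1}$, put $\kappa_{j+1}/\kappa_j$ copies of it in $X_{j+1}$.
> 3. Return $Y$.

The second algorithm samples new directions around those with large extents. Let $Q_t=e^{t\Delta}$ be the heat semigroup of the sphere, and let $W=\max(1,S^n/M)$. The parameters $N,k,\tau$ are chosen in Theorem 11.

> **Algorithm 2 ($k$ rounds of extent queries).**
>
> 1. Generation 1 is a Poisson($N$) number of uniform directions, each of weight $1/N$.
> 2. For $j=1,\dots,k-1$, query all extents in generation $j$. A direction $x$ of weight $\omega$ has a Poisson($N\omega W(x)$) number of children in generation $j+1$. They are drawn independently from $Q_\tau(x,\cdot)$, and each has weight $1/(NW(x))$.
> 3. Query generation $k$ and return the sum $\hat Z$ of $\omega S(x)^n$ over it.

With $k=1$, Algorithm 2 is NSMC with a Poisson sample size.

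## 4. Analysis

### 4.1 Bodies star-shaped with respect to a ball

**Lemma 1.** *We have $\mathcal S_n(\lambda)=\mathcal K_n(\sec)$, with $D=\arccos(1/\lambda)$ and $L=\sqrt{\lambda^2-1}$. For this profile,*
$$\beta=1+\frac{\lambda-1}{3+2\sqrt{\lambda+1}}.$$

*Proof.* The tangents from $(\sec a)x$ touch $B$ at angle $a$ from $x$. Hence the convex hull of $B$ and this point has extent $\sec((a-d(x,y))_+)$ in direction $y$. Writing $S=\sec g$, the body contains all the required hulls exactly when $g(y)\ge g(x)-d(x,y)$ for all $x,y$. This proves the first claim.

In (1), define $c\in[0,b]$ by $\cos a\cos c=\cos b$. The expression to be minimized is $\pi/2-(a+c-b)$. We have
$$\cos(a+c)=2\cos b-\cos(a-c)\ge2\cos b-1,$$
with equality when $a=c$. For given $b$, the largest value of $a+c-b$ is therefore $\arccos(2\cos b-1)-b$. Its derivative is $\sqrt{1+\sec b}-1>0$, so the optimum has $b=D$ and $\sec a=\sqrt\lambda$. Thus
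$$\frac1\beta=\cos\Big(\arccos\Big(\frac2\lambda-1\Big)-\arccos\frac1\lambda\Big)=\frac{2-\lambda+2(\lambda-1)\sqrt{\lambda+1}}{\lambda^2}.$$
With $s=\sqrt{\lambda+1}$, the last fraction equals $(2s+3)/(s+1)^2$, which gives the formula. ∎

### 4.2 Spherical caps

We use the Lévy–Schmidt isoperimetric inequality: a set of measure $C(\theta)$ has normalized perimeter at least $C'(\theta)$ (see [13]).

**Lemma 2.**

(a) *For $0<\theta\le\pi/2$, we have $\frac1{2n}\sin^{n-1}\theta\le C(\theta)\le\frac12\sin^{n-1}\theta$.*

(b) *$\Lambda$ is nonincreasing, and $\Lambda(\theta)\le(n-1)/\theta$.*

(c) *$\Psi_s$ is nondecreasing, and $\Psi_s(cm)\le c\Psi_s(m)$ for $c\ge1$.*

(d) *If $f\ge0$ is Lipschitz and $\sigma(f>0)\le C(\theta)$, then $\int|\nabla f|\ge\Lambda(\theta)\int f$.*

(e) *For $0\le a\le b\le D$, we have $\Psi_{b-a}\big(\rho(a)^n/\rho(b)^n\big)\ge1/(2n\lambda\beta^n)$.*

*Proof.* On $[0,\pi]$ we have $C'=c_n\sin^{n-2}$ with $c_n\ge1/2$. For $\theta\le\pi/2$,
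$$\frac{C(\theta)}{\sin^{n-1}\theta}=c_n\int_0^1\frac{y^{n-2}\,dy}{\sqrt{1-y^2\sin^2\theta}}.$$
This increases from $c_n/(n-1)$ to $1/2$, proving (a).

Since $C'$ is log-concave, so is $C$. Concavity of the sine gives $C'(t)\ge(t/\theta)^{n-2}C'(\theta)$ for $t\le\theta$, and integration completes (b). Part (c) follows because $C(\theta+s)/C(\theta)=\exp\int_\theta^{\theta+s}\Lambda(t)\,dt$ is nonincreasing in $\theta$.

For (d), isoperimetry and (b) show that each set $\{f>y\}$ with $y>0$ has perimeter at least $\Lambda(\theta)\sigma(f>y)$. Now apply the coarea formula.

For (e), write $q=\rho(a)/\rho(b)=\sin\vartheta$. Then $C(\vartheta)\le\lambda q^n$ by (a), so
$$\lambda\Psi_{b-a}(q^n)\ge C(\vartheta+b-a)\ge C(\psi)\ge1/(2n\beta^n).\qquad∎$$

### 4.3 Lower bounds

**Lemma 3.** *Let $\theta\le\pi/2$. Suppose that for each direction $\hat s$ a class contains bodies $K_{\hat s}$ and $K'_{\hat s}$ such that $V(K'_{\hat s})\ge2V(K_{\hat s})$ and their extents agree outside the cap of radius $\theta$ about $\hat s$. Consider an algorithm of accuracy $\varepsilon<1/3$ making at most $N$ section queries. If $K_{\hat s}$ does not depend on $\hat s$, or if the algorithm uses one round, then $N\sin^{n-2}\theta\ge1/3$.*

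*Proof.* Choose $\hat s$ uniformly, and run the algorithm on both bodies with the same randomness. In either case, the planes queried on $K_{\hat s}$ are independent of $\hat s$. The squared length of the projection of $\hat s$ on a fixed plane has the beta$(1,(n-2)/2)$ distribution. Each plane therefore meets the cap with probability $\sin^{n-2}\theta$.

If no plane meets the cap, the two outputs coincide and cannot both be accurate. But both are accurate with probability at least $1/3$. ∎

**Theorem 4.** *Every algorithm of accuracy $\varepsilon<1/3$ on $\mathcal K_n(\rho)$ has cost at least $\lfloor\beta^{n-2}/(12n^2)\rfloor$, even with adaptive section queries.*

*Proof.* We may assume $\beta^{n-2}\ge12n^2$. Let $a,b$ attain the minimum in (1), and put $q=\rho(a)/\rho(b)=\sin\vartheta$. Since $q\le1/\beta$, we can define $\theta=C^{-1}(2q^n)+b-a$.

Let $K_{\hat s}=\rho(a)B$, and define $K'_{\hat s}$ by
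$$g(x)=\min\{b,\ a+(\theta-d(x,\hat s))_+\}.$$
This function is 1-Lipschitz and equals $b$ on a set of measure $2q^n$. Hence $V(K'_{\hat s})\ge2V(K_{\hat s})$.

Lemma 2(a) gives $2q^n\le4nC(\vartheta)$. By Lemma 2(c),
$$C(\theta)\le4nC(\psi)\le2n\beta^{-(n-1)}<\tfrac12.$$
Thus $\theta<\pi/2$ and $\sin^{n-1}\theta\le4n^2\beta^{-(n-1)}$. It follows that $\sin^{n-2}\theta\le4n^2\beta^{-(n-2)}$, and Lemma 3 applies. ∎

**Theorem 5.** *Fix $\lambda>1$ and $\varepsilon<1/3$. With one round of extent or section queries, the least cost of accuracy $\varepsilon$ on $\mathcal S_n(\lambda)$ is $\lambda^{n+o(n)}$. NSMC attains this cost, and the lower bound already holds for the convex members of the class.*

*Proof.* Since $\int S^{2n}\le\lambda^nZ\le\lambda^nZ^2$, Chebyshev's inequality shows that $\lceil3\lambda^n/\varepsilon^2\rceil$ NSMC samples suffice.

For the lower bound, fix $0<\eta<D/2$. Let $\Gamma$ be the circular cone of half-angle $\eta$ about $\hat s$. For $\eta\le b\le D$, consider the convex body $(B+\Gamma)\cap(\sec b)B$. At latitude $t=\pi/2-d(x,\hat s)$, its extent is $S(t)=\sec\min\{b,(t+\eta)_+\}$. The latitude has density proportional to $\cos^{n-2}t$, so
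$$\lim_{n\to\infty}Z^{1/n}=\max_tS(t)\cos t=\frac{\cos(b-\eta)}{\cos b}=\cos\eta+\sin\eta\tan b.$$
This is strictly increasing in $b$. For large $n$, the bodies with $b=D-\eta$ and $b=D$ therefore have volume ratio at least 2. They differ only at latitudes above $D-2\eta$, so Lemma 3 gives $N\ge\frac13\sec^{n-2}(D-2\eta)$. Take $n$th roots, let $n\to\infty$, and then let $\eta\to0$. ∎

### 4.4 A matching upper bound

The operator $P_j$ is self-adjoint on $L^2(A_j,\sigma)$, preserves integrals, and has spectrum in $[0,1]$. With $\phi(x,y)=\mathbf 1\{d(x,y)\le r\}/C(r)$, its Dirichlet form is
$$\mathcal E_j(u)=\langle u,u-P_ju\rangle=\frac14\iint_{A_j\times A_j}\phi(x,y)(u(x)-u(y))^2.$$
We extend functions on $A_j$ by zero.

The set $A_j$ may be disconnected, so the walk need not mix. The next lemma replaces mixing. It shows that a concentrated function of small energy must spread outside $A_{j+1}$ at nearly the rate at which a cap grows.

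**Lemma 6.** *Let $u\ge0$ be a bounded function on $A_j$ with $\int u\le m$, $\|u\|\le\xi$ and $\mathcal E_j(u)\le\xi^2/T$. If $\Lambda=\Lambda(\theta)\le1/h$, then*
$$\|u\mathbf 1_{A_{j+1}}\|\le e^{2/J-\Lambda h/2}\,\xi+\frac m{\sqrt{C(\theta)}}.$$

*Proof.* We first smooth $u$. Let $\tilde\phi(x,\cdot)$ be the probability density proportional to $\min\{1,n(1-d(x,\cdot)/r)_+\}$. Lemma 2(b) gives $C((1-1/n)r)\ge C(r)/e$. Hence $\tilde\phi\le e\phi$ and $|\nabla_x\tilde\phi|\le(en/r)\phi$ almost everywhere.

The function $\tilde u(x)=\int\tilde\phi(x,y)u(y)\,d\sigma(y)$ is Lipschitz, with $\int\tilde u\le m$ and $\|\tilde u\|\le\xi$. Put $\Omega=\{g\ge jh+r\}$. The cap of radius $r$ about any point of $\Omega$ lies in $A_j$. Since $\int\nabla_x\tilde\phi(x,y)\,d\sigma(y)=0$, the Cauchy–Schwarz inequality gives
$$\int_\Omega(\tilde u-u)^2\le4e\,\mathcal E_j(u),\qquad\int_\Omega|\nabla\tilde u|^2\le4\Big(\frac{en}r\Big)^2\mathcal E_j(u).\tag{2}$$

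Next let $z=(\tilde u-m/C(\theta))_+$. Markov's inequality gives $\sigma(z>0)\le C(\theta)$, and we also have $\|\tilde u-z\|^2\le m^2/C(\theta)$. With $h'=h-r$, we claim that
$$\int_{A_{j+1}}z^2\le e^{-\Lambda h'}\int_\Omega z^2+2h\int_\Omega z|\nabla z|.\tag{3}$$
This is trivial if $\Lambda=0$. Otherwise use the cutoff
$$\chi=\big(e^{-\Lambda((j+1)h-g)_+}-e^{-\Lambda h'}\big)_+.$$
It equals $1-e^{-\Lambda h'}$ on $A_{j+1}$, vanishes outside $\Omega$, and is at most $\Lambda h$. Almost everywhere,
$$|\nabla\chi|\le\Lambda(\chi+e^{-\Lambda h'})\mathbf 1_{\Omega\setminus A_{j+1}}.$$
Applying Lemma 2(d) to $\chi z^2$ and dividing by $\Lambda$, we obtain
$$\int\chi z^2\le\int_{\Omega\setminus A_{j+1}}(\chi+e^{-\Lambda h'})z^2+2h\int_\Omega z|\nabla z|.$$
Cancelling $\int_{\Omega\setminus A_{j+1}}\chi z^2$ and rearranging proves (3).

By (2), the last term of (3) is at most $4enJ\xi^2/\sqrt T\le\xi^2/(eJ)$. Since $\Lambda h\le1$, it follows that
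$$\int_{A_{j+1}}z^2\le e^{-\Lambda h}(e^{1/J}+1/J)\xi^2\le e^{2/J-\Lambda h}\xi^2.$$
Also by (2), $\|(u-\tilde u)\mathbf 1_{A_{j+1}}\|\le e^{-\Lambda h/2}\xi/J$. The triangle inequality for $u=z+(u-\tilde u)+(\tilde u-z)$ finishes the proof. ∎

Iterating this estimate through the levels loses only a polynomial factor.

**Lemma 7.** *Fix $l<J$ and $m\in[\lambda^{-n},1)$ with $\sigma(A_l)\le m$. Define $f_l=\mathbf 1_{A_l}$ and $f_j=P_j^Tf_{j+1}$ for $j<l$. Then*
$$\|f_j\|^2\le\frac{e^6J^2m^2}{\Psi_{(l-j)h}(m)}.$$

*Proof.* Put $\theta_j=C^{-1}(m)+(l-j)h$. Lemma 2(a) gives $\theta_j\ge\lambda^{-2}$, so $\Lambda(\theta_j)h\le n\lambda^2h\le1$. Let $y_j=\|f_j\|\sqrt{C(\theta_j)}/m$. Then $y_l\le1$.

For $j<l$, the function $u=P_j^Tf_j$ satisfies the hypotheses of Lemma 6 with $\xi=\|f_j\|$. The energy bound holds because $t^{2T}(1-t)\le1/T$ on $[0,1]$. Writing $\Lambda=\Lambda(\theta_{j+1})$, we get
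$$\|f_j\|^2=\langle f_{j+1},u\rangle\le\|f_{j+1}\|\Big(e^{2/J-\Lambda h/2}\|f_j\|+\frac m{\sqrt{C(\theta_{j+1})}}\Big).$$
By Lemma 2(b), $C(\theta_j)/C(\theta_{j+1})\le e^{\Lambda h}\le e$. Hence
$$y_j^2\le y_{j+1}(e^{2/J}y_j+e).$$
If $y_j>y_{j+1}$, division by $y_j$ gives $y_j\le e^{2/J}y_{j+1}+e$. The same bound is trivial otherwise. There are fewer than $J$ steps, so $y_j\le e^3J$. ∎

**Theorem 8.** *There is an algorithm of accuracy $\varepsilon$ on $\mathcal K_n(\rho)$ that makes at most $\beta^n\varepsilon^{-2}\operatorname{poly}(n,\lambda,L,D)$ membership queries. On $\mathcal S_n(\lambda)$, its cost is at most $\beta^n\varepsilon^{-2}\operatorname{poly}(n,\lambda)$.*

*Proof.* Consider one run of Algorithm 1. By induction, the mean counting measure of $X_j$ is $\kappa_j\sigma|_{A_j}$. Therefore
$$\mathbb EY=1+\sum_{j<J}\int_{A_j}\big(\min(S^n,w_{j+1})-w_j\big)=Z.$$
Suppose that $M\ge Z$. Since $w_j\sigma(A_j)\le Z$, we have $\mathbb E|X_j|\le2$. A run thus makes at most $2J(T+2)$ queries on average.

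We claim that for each $l<J$,
$$\mathbb E\big(w_l|X_l|/\kappa_l\big)^2\le4e^6n\lambda J^3\beta^nM^2.\tag{4}$$
If $w_l\le M$, no splitting has occurred, so $|X_l|\le1$ and (4) holds.

Otherwise take $m=M/w_l$ in Lemma 7. We use the usual martingale for splitting methods (cf. [4]),
$$\mathcal M_j=\kappa_j^{-1}\sum_{x\in X_j}f_j(x),\qquad0\le j\le l.$$
Here $\mathcal M_l=|X_l|/\kappa_l$ and $\mathbb E\mathcal M_0^2=\|f_0\|^2$. Moreover, $\mathcal M_{j+1}=\kappa_j^{-1}\sum_{x\in X_j}f_{j+1}(x')$, where the $x'$ are the conditionally independent end points of the walks. Hence
$$\mathbb E(\mathcal M_{j+1}-\mathcal M_j)^2\le\kappa_j^{-2}\,\mathbb E\sum_{x\in X_j}P_j^T(f_{j+1}^2)(x)=\frac{\|f_{j+1}\|^2}{\kappa_j}.$$
Summing, and using $\kappa_{j+1}\le2\kappa_j$, gives
$$\mathbb E\mathcal M_l^2\le2\sum_{j\le l}\frac{\|f_j\|^2}{\kappa_j}\le2e^6J^2m^2\sum_{j\le l}\frac1{\kappa_j\Psi_{(l-j)h}(m)}.$$
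Since $\kappa_j\ge1$ and $\kappa_jm\ge w_j/w_l$, Lemma 2(c) and (e) give
$$\kappa_j\Psi_{(l-j)h}(m)\ge\Psi_{(l-j)h}(w_j/w_l)\ge\frac1{2n\lambda\beta^n}.$$
This proves (4).

Finally, $Y\le1+\sum_{l<J}w_l|X_l|/\kappa_l$, so Minkowski's inequality yields
$$\mathbb EY^2\le10^4\,n\lambda J^5\beta^nM^2.\tag{5}$$
The mean $\hat Z$ of $O(n\lambda J^5\beta^n\varepsilon^{-2})$ independent runs therefore satisfies $\mathbb E|\hat Z-Z|\le\varepsilon M/64$. Lemma 13 in the appendix removes the guess. ∎

For a fixed profile, the polynomial factor obtained here is $O(n^{14}\log n)$. We have not tried to reduce it.

### 4.5 A number of rounds independent of the dimension

For a probability density $f$, write $\operatorname{Ent}f=\int f\log f$ and $I(f)=\int|\nabla f|^2/f$. The sphere satisfies the curvature-dimension condition $CD(n-2,n-1)$. We use three standard consequences [3, Chapters 3, 5 and 6]:

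* **(H1)** For Lipschitz $f$, $\ |\nabla Q_tf|\le e^{-(n-2)t}Q_t|\nabla f|$.
* **(H2)** For $\ell$-Lipschitz $f$, $\ Q_te^f\le\exp\big(Q_tf+\ell^2\min\{t,\frac1{2(n-2)}\}\big)$.
* **(H3)** For a smooth positive probability density $f$, $\ \operatorname{Ent}f\le\frac{n-1}2\log\big(1+\frac{I(f)}{(n-1)(n-2)}\big)$.

The next lemma is the argument of [15], applied to (H3).

**Lemma 9.** *Let $f$ be a bounded probability density, and let $f_t=Q_tf$. Define $\theta(t)\in(0,\pi/2]$ by $\operatorname{Ent}f_t=-(n-1)\log\sin\theta(t)$. For every 1-Lipschitz $g$,*
$$\theta(t)-\theta(0)\ge\frac{n-2}{n-1}\Big|\int gf_t-\int gf\Big|.$$

*Proof.* For $t>0$ we have $\frac d{dt}\operatorname{Ent}f_t=-I(f_t)$. Thus $(n-1)\theta'\cot\theta=I(f_t)$ while $\theta<\pi/2$. By (H3), $\sqrt{I(f_t)}\ge(n-2)\cot\theta$, so $\theta'\ge\frac{n-2}{n-1}\sqrt{I(f_t)}$. On the other hand,
$$\Big|\frac d{dt}\int gf_t\Big|=\Big|\int\nabla g\cdot\nabla f_t\Big|\le\sqrt{I(f_t)}.$$
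Now integrate. Both quantities are continuous at $t=0$ because $f$ is bounded, and both are constant once $\theta=\pi/2$. ∎

Let $p=S^n/Z$, the density of the direction of a uniform point of $K$, and let $p_t=Q_tp$. The function $\log p$ is $nL$-Lipschitz. By (H1),
$$\log p_t\ \text{ is }\ nLe^{-(n-2)t}\text{-Lipschitz}.\tag{6}$$
We show that, at every time, $p_t$ is dominated on most of its mass by about $\beta^n\max(1,p)$.

**Lemma 10.** *For every $K\in\mathcal K_n(\rho)$, $t\ge0$ and $\delta>0$,*
$$\int p_t\,\mathbf 1\{p_t>\beta^ne^{2\delta n}\max(1,p)\}\le\eta_n,$$
*where $\eta_n=e^{-(n-2)\delta^2/(8L^2)}+(nD+1)\lambda e^{L+2-\delta n}$.*

*Proof.* By (6), $G=\log(p_t/\max(1,p))$ is $2nL$-Lipschitz. Draw $x$ from $p$ and then $x'$ from $Q_t(x,\cdot)$, so that $x'$ has density $p_t$. By (H2) and Chernoff's bound,
$$\mathbb P\{G(x')>Q_tG(x)+\delta n\}\le e^{-(n-2)\delta^2/(8L^2)}.$$
It remains to bound the $p$-mass of $\{Q_tG>n\log\beta+\delta n\}$. Divide this set into at most $nD+1$ pieces, on each of which $g$ varies by at most $1/n$. Let $A$ be a piece of mass $m=\int_Ap>0$. It suffices to prove $m\le\lambda e^{L+2-\delta n}$.

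Apply Lemma 9 to $f=p\mathbf 1_A/m$, and put
$$b=\int gf,\qquad a=\int gf_t,\qquad R=Z^{1/n},\qquad\zeta=\frac{\log\lambda+L+\log(1/m)}{n-1}.$$
Since $|g-b|\le1/n$ on $A$, and $\rho(b)/R\le\lambda$,
$$\operatorname{Ent}f\le n\log\frac{\rho(b)}R+L+\log\frac1m\le(n-1)\Big(\log\frac{\rho(b)}R+\zeta\Big).$$
Thus the number $c=e^\zeta\max(1,\rho(a)/R)\ge1$ satisfies $c\sin\theta(0)\ge\rho(a)/\rho(b)$. We claim that
$$c\sin\theta(t)\ge\frac{n-2}{(n-1)\beta}.\tag{7}$$
If $c\sin\theta(0)\ge1$, this follows because $\theta$ is nondecreasing.

Otherwise $a<b$. Put $\vartheta=\arcsin(c\sin\theta(0))$ and $s=\theta(t)-\theta(0)$. Since $c\cos\theta(0)\ge\cos\vartheta$, the addition formula gives
$$c\sin\theta(t)\ge c\sin(\theta(0)+s')\ge\sin(\vartheta+s')\qquad(0\le s'\le s).$$
Hence $c\sin\theta(t)\ge\sin\min(\pi/2,\vartheta+s)$. Lemma 9 and (1) give $\vartheta+s\ge\frac{n-2}{n-1}\psi$, and concavity of the sine proves (7).

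Taking logarithms in (7) gives
$$\operatorname{Ent}f_t\le n\log\beta+n\log\max(1,\rho(a)/R)+(n-1)\zeta+2.$$
Nonnegativity of relative entropy gives $\int f_t\log p_t\le\operatorname{Ent}f_t$. Together with Jensen's inequality for the convex function $\log\max(1,\rho/R)$, this yields
$$n\log\beta+\delta n\le\int fQ_tG=\int f_tG\le\operatorname{Ent}f_t-n\log\max(1,\rho(a)/R).$$
The last two displays imply $\delta n\le(n-1)\zeta+2$, which is the required bound on $m$. ∎

**Theorem 11.** *Fix a profile $\rho$, an accuracy $\varepsilon$ and $\delta>0$. For all sufficiently large $n$, there is an algorithm of accuracy $\varepsilon$ on $\mathcal K_n(\rho)$ that makes at most $(\beta e^{5\delta})^n$ extent queries in*
$$k=1+\left\lceil\frac{12L^2}\delta\log\Big(1+\frac{\pi L}\delta\Big)\right\rceil$$
*rounds.*

*Proof.* Run Algorithm 2 with $N=\beta^ne^{4\delta n}$ and $\tau=\delta/(4nL^2)$, and suppose that $M\ge Z$. Let $\nu_j$ be the weighted counting measure of generation $j$. Given the past, $\nu_{j+1}$ has mean $\nu_jQ_\tau$, so $\mathbb E\nu_j=\sigma$ for all $j$. Each generation has expected size at most $N\int W\le2N$.

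Put $u_j=(Z/M)p_{(k-j)\tau}$ and $\mathcal M_j=\int u_j\,d\nu_j$. Then $\mathcal M_k=\hat Z/M$ and $\int u_j=Z/M\le1$.

By (6) and the choice of $k$, the function $\log u_1$ is $(\delta n/\pi)$-Lipschitz. Since $u_1\le1$ somewhere, $u_1\le e^{\delta n}$ everywhere. Hence
$$\mathbb E|\mathcal M_1-Z/M|\le\|u_1\|/\sqrt N\le e^{-\delta n/2}.$$

For $j<k$, apply (H2) to $2\log u_{j+1}$ and then use Jensen's inequality. This gives
$$Q_\tau(u_{j+1}^2)\le e^{4n^2L^2\tau}u_j^2=e^{\delta n}u_j^2.$$
Consider a parent $x$ of weight $\omega$ in generation $j$. The contribution of its children to $\mathcal M_{j+1}$ has conditional mean $\omega u_j(x)$ and conditional variance
$$\frac{\omega\,Q_\tau(u_{j+1}^2)(x)}{NW(x)}\le\omega u_j(x)\,\frac{e^{\delta n}u_j(x)}{NW(x)}.$$
Call $x$ good if $u_j(x)\le\beta^ne^{2\delta n}W(x)$, and bad otherwise. The contributions are conditionally independent, and the expected sum of their variances over good parents is at most $e^{-\delta n}$.

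With $t=(k-j)\tau$, the inequality $Z\le M$ gives $u_j\le p_t$ and $u_j/W\le p_t/\max(1,p)$. By Lemma 10, the expected total contribution of bad parents is at most $\eta_n$. Consequently
$$\mathbb E|\mathcal M_{j+1}-\mathcal M_j|\le e^{-\delta n/2}+2\eta_n.$$
Summing gives $\mathbb E|\hat Z-Z|\le kM(e^{-\delta n/2}+2\eta_n)$, which is at most $\varepsilon M/64$ for large $n$. Lemma 13 removes the guess without adding rounds. The total cost is $N$ times a polynomial in $n$. ∎

## 5. Estimation of bounded integrals

### 5.1 Problem statement

Given $K\in\mathcal K_n(\rho)$ and a measurable function $F:\mathbb R^n\to[-1,1]$, estimate $\int_KF(y)\,dy$ to within $\varepsilon V$ with probability at least $2/3$. We count both membership queries and evaluations of $F$.

### 5.2 Solution

**Corollary 12.** *For a fixed profile and fixed $\varepsilon<1/3$, the optimal worst-case cost of this problem is $\beta^n$ up to factors polynomial in $n$.*

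*Proof.* The lower bound is Theorem 4 with $F\equiv1$.

For the upper bound, modify Algorithm 1. Start $Y$ at the value of $F$ at a uniform point of $B$, and multiply each increment by $F(U^{1/n}x)$. In polar coordinates, the output $Y_F$ satisfies
$$\mathbb EY_F=\int\int_0^{S(x)^n}F(U^{1/n}x)\,dU\,d\sigma(x)=\frac1{v_n}\int_KF(y)\,dy.$$
Since $|Y_F|\le Y$, the bound (5) still applies.

First use Lemma 13 to find $M\in[Z,4Z]$ with probability at least $5/6$. Then average $O(n\lambda J^5\beta^n\varepsilon^{-2})$ fresh runs, stopping if the queries exceed twelve times the bound on their expectation. Markov's and Chebyshev's inequalities make the additional failure probability at most $1/6$. ∎

## 6. Examples

### 6.1 Bodies star-shaped with respect to a ball

By the proof of Lemma 1, the hard body in Theorem 4 is a ball of radius $\sqrt\lambda$ with one spike that reaches radius $\lambda$. The last column below is the factor by which the optimal algorithm reduces the exponent of NSMC.

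| $\lambda$ | $\beta$ | $\log\lambda/\log\beta$ |
|---|---|---|
| $5/4$ | $25/24$ | 5.47 |
| $2$ | $2/\sqrt3$ | 4.82 |
| $3$ | $9/7$ | 4.37 |
| $8$ | $16/9$ | 3.61 |

This factor tends to $3+2\sqrt2$ as $\lambda\to1$. As $\lambda\to\infty$, we have $\beta\sim\sqrt\lambda/2$, and the factor tends to 2.

### 6.2 Bodies of bounded logarithmic slope

The profile $\rho(a)=e^{La}$ gives the bodies with $1\le S\le\lambda$ for which $\log S$ is $L$-Lipschitz. Minimizing (1) over the ratio $\rho(a)/\rho(b)$ gives
$$\psi=\arcsin\frac1\mu+\frac{\log\mu}L,\qquad\mu=\min\big(\lambda,\sqrt{1+L^2}\big).$$
For fixed $\lambda$ and $L\to0$, we get $\log\beta\sim L^2/8$. With $\ell=L\sqrt n$, this agrees with the Gaussian sampling exponent of [6].

For $L\to\infty$, we get $\beta\to\lambda$. Thus, if nothing is known about the extents except $1\le S\le\lambda$, no algorithm improves on the base of NSMC.

### 6.3 Fixed extent densities

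Our lower bounds are consistent with the $O(n)$ bound of [1], whose constant depends on the minimum of the extent density. For a body in $\mathcal S_n(\lambda)$, one of the intervals $[0,D/3]$ and $[2D/3,D]$ lies at distance at least $D/6$ from a median of $g$. By Lévy's concentration inequality [14] and Lemma 2(a), $g$ falls in that interval with probability at most $\cos^{n-1}(D/6)$. The minimum of an extent density over $[1,\lambda]$ is therefore exponentially small in $n$ on this class.

## Appendix A. Removing the guess

**Lemma 13.** *Suppose that $1\le Z\le\lambda^n$, and that a procedure takes a guess $M\ge1$. Whenever $M\ge Z$, suppose that it makes at most $N$ queries on average and returns $\hat Z$ with $\mathbb E|\hat Z-Z|\le\varepsilon M/64$. Put $H=\lceil n\log_2\lambda\rceil+1$.*

*Then $O(NH\log H)$ queries, with no additional rounds, suffice to find with probability at least $5/6$ both an estimate of $Z$ of relative error at most $\varepsilon$ and a number $M\in[Z,4Z]$.*

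*Proof.* Stop any run that is about to exceed $8N$ queries, and let it return zero. If $M\ge Z$, the result is within $\varepsilon M/8$ of $Z$ with probability at least $3/4$. The median of $O(\log H)$ independent runs has this accuracy with probability at least $1-1/(6H)$.

Compute such medians in parallel for $M=1,2,4,\dots,2^{H-1}$. With probability at least $5/6$, all those with $M\ge Z$ are accurate. Return the largest guess whose median is at least $3M/8$, together with that median.

The smallest guess that is at least $Z$ is less than $2Z$, so it passes this test. The returned guess therefore satisfies $M\ge Z$, and its median is accurate. It follows that $Z\ge3M/8-M/8=M/4$, and the error is at most $\varepsilon Z/2$. ∎
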